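\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A short proof of the solvability of stochastic Riccati equations with multi-dimensional state and non-Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the system of matrix-valued stochastic Riccati equations of a finite horizon linear-quadratic (LQ, for short) control problem with non-Markovian regime switching. The coefficients are bounded, the cost is nonnegative and the control weight is uniformly positive. Chen and Luo (arXiv:2303.17256) solved this system under an additional smallness condition on the control coefficient in the diffusion. We give a short proof of their theorem that needs no smallness and no earlier solvability result for Riccati equations. Truncating the feedback gain produces backward equations with Lipschitz generators. Two of their solutions are compared along a closed-loop flow, and the maximal inequality turns convergence at time zero into uniform convergence on the whole interval. The optimal feedback control and the uniqueness of the bounded nonnegative solution then follow by completing the square.
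\end{abstract}

\section{Introduction}
Linear-quadratic (LQ, for short) problems are a basic model of stochastic control, and their optimal feedback is read off from a Riccati equation. When the coefficients are random, this is a matrix-valued backward stochastic differential equation (BSDE, for short). When the control also enters the diffusion, the generator is quadratic in the martingale integrand, and existence of a solution becomes the main issue.

Wonham \cite{Wonham} treated deterministic coefficients by quasi-linearization. Bismut \cite{Bismut} introduced the equation with random coefficients, and he and Peng \cite{Peng} solved cases without the quadratic term just mentioned. Kohlmann and Tang \cite{KT} reached two classes containing this term through a closedness property of solutions. Tang \cite{Tang03} settled the general equation with uniformly positive control weight by inverting the forward flow of the stochastic Hamiltonian system. He \cite{Tang15} later gave a second proof, based on dynamic programming and the Doob--Meyer decomposition. Sun et al. \cite{SXY} allowed indefinite weights, and Ding et al. \cite{DWXZ} recently treated indefinite problems with jumps through the value flow. These general proofs first solve the control problem and then extract the Riccati equation from it.

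Regime switching replaces the single equation by a coupled system. Zhang et al. \cite{ZLX} studied deterministic coefficients, and Hu et al. \cite{HSX} studied random coefficients with a scalar state. For a multi-dimensional state, Wen et al. \cite{WLXZ} extended the method of \cite{SXY}. Under uniform convexity of the cost, they solved a version of the equation driven by both the Brownian motion and the Markov chain. Chen and Luo \cite{CL} solved the coupled Brownian system when $DR^{-1}D^{\top}$ is small. Their proof applies Tang's theorem at each stage of a monotone iteration. Its convergence is obtained from $L^p$ estimates for fully coupled forward-backward equations and from reverse H\"older inequalities. In \cite{CL24} they replaced the iteration by a contraction, which still needs smallness and the solvability of the single equation.

The aim of this paper is a direct proof of the theorem of \cite{CL}. We cut off the feedback gain, which gives Lipschitz BSDEs with solutions $(P_k,\Lambda_k)$. Along the closed-loop flow $\X_k$ of the $k$th gain, $\X_k^{\top}(P_k-P_r)\X_k$ is a nonnegative supermartingale, up to an error that vanishes as $r\to\infty$. Its supremum is therefore controlled by $P_k(0)-P_r(0)$. The values $P_k(0)$ are deterministic and bounded, so a subsequence of them converges. To remove the factors $\X_k$, it suffices that $\X_k^{-1}$ be bounded \emph{in probability}, uniformly in $k$. This requires no smallness, in contrast with the moment bounds for $\X_k^{-1}$ derived in \cite{CL}. All regimes are handled at once, and the argument reproves existence for a single regime along the way. It does not use the existence of optimal controls, forward-backward systems, dynamic programming, the Doob--Meyer decomposition or reverse H\"older inequalities.

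In view of \cite{Tang03,WLXZ}, we do not present solvability without smallness as a discovery. The contribution is the convergence argument just described, and the other ingredients have known sources. Writing the generator as a minimum over gains goes back to \cite{Wonham,Peng}. The inverse flow, and the energy estimate that discards the quadratic term by its sign, appear in \cite{Tang03,CL}. Lipschitz truncation of quadratic systems is used by Harter and Richou \cite{HR}, whose stability estimate needs small BMO norms. Deducing convergence of martingale parts from uniform convergence is a classical step, see \cite{BP,BE}. The verification in Section 4 adapts the localized completion of squares in \cite[Section 5]{Tang15}.

Section 2 sets up the problem and states the results. Section 3 contains the existence proof. Section 4 derives the optimal control and uniqueness.

\section{Formulation of the problem and main results}
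We work in the setting of \cite{CL}. A complete probability space $(\Omega,\mathcal F,\PP)$ carries a one-dimensional Brownian motion $W$ and an independent, right-continuous, time-homogeneous Markov chain $\alpha$. The chain has state space $\mathcal M=\{1,\dots,\ell\}$ and generator $(q_{ij})$. The augmented filtrations of $(W,\alpha)$ and of $W$ are $\{\mathcal F_t\}$ and $\{\mathcal F^W_t\}$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The horizon $T$ is finite.

Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The space $\mathbb S^n$ of symmetric $n\times n$ matrices has its usual order. We set $\mathbb V=(\mathbb S^n)^{\ell}$, with $|p|^2=\sum_i|p(i)|^2$ and the componentwise order. For a Euclidean space $\mathbb H$, we use the following spaces of $\mathbb H$-valued, $\{\mathcal F_t\}$-progressively measurable processes:
\begin{align*}
&L^\infty_{\mathcal F}(0,T;\mathbb H):\ \phi\text{ is essentially bounded};\\
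&L^2_{\mathcal F}(0,T;\mathbb H):\ \textstyle\E\int_0^T|\phi(t)|^2dt<\infty;\\
&L^2_{\mathcal F}(\Omega;C(0,T;\mathbb H)):\ \phi\text{ is continuous and }\textstyle\E\sup_{t\le T}|\phi(t)|^2<\infty.
\end{align*}
A subscript $\mathcal F^W$ refers to the Brownian filtration. The space $L^{2,\mathrm{BMO}}_{\mathcal F^W}(0,T;\mathbb H)$ consists of those $\phi\in L^2_{\mathcal F^W}(0,T;\mathbb H)$ for which $\E[\int_\tau^T|\phi|^2ds\mid\mathcal F^W_\tau]$ is bounded by one constant for all $\{\mathcal F^W_t\}$-stopping times $\tau\le T$.

A control $u\in\mathcal U[0,T]:=L^2_{\mathcal F}(0,T;\mathbb R^m)$ drives the $\mathbb R^n$-valued state through
\begin{equation}\label{state}
dX(t)=[A(t,\alpha_t)X(t)+B(t,\alpha_t)u(t)]dt+[C(t,\alpha_t)X(t)+D(t,\alpha_t)u(t)]dW(t).
\end{equation}
For $X(0)=x$ and $\alpha_0=i_0$, its cost is
\[
J(x,i_0,u)=\E\Big[X(T)^{\top}G(\alpha_T)X(T)+\int_0^Tc(t,X(t),u(t))dt\Big],
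\]
where, with $Q,S,R$ evaluated at $(t,\alpha_t)$,
\[
c(t,X,u)=X^{\top}QX+u^{\top}SX+X^{\top}S^{\top}u+u^{\top}Ru.
\]
The first assumption is boundedness of the data.

\medskip\noindent
$(\mathscr A1)$ For each $i\in\mathcal M$, the processes $A,B,C,D,Q,S,R$, evaluated at $(\cdot,i)$, are bounded and $\{\mathcal F^W_t\}$-progressively measurable. Their values satisfy $A,C\in\mathbb R^{n\times n}$, $B,D\in\mathbb R^{n\times m}$, $Q\in\mathbb S^n$, $S\in\mathbb R^{m\times n}$ and $R\in\mathbb S^m$. The matrix $G(i)\in\mathbb S^n$ is bounded and $\mathcal F^W_T$-measurable.

\medskip\noindent
\textbf{Problem (SLQ).} Given $(x,i_0)\in\mathbb R^n\times\mathcal M$, minimize $J(x,i_0,u)$ over $u\in\mathcal U[0,T]$. The infimum is denoted by $V(x,i_0)$.

\subsection{The extended stochastic Riccati equation}
For $p,\lambda\in\mathbb V$, with the coefficients evaluated at $(t,i)$, put
\begin{align*}
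\Pi(t,i,p,\lambda)&=p(i)A+A^{\top}p(i)+C^{\top}p(i)C+\lambda(i)C+C^{\top}\lambda(i)+Q+\textstyle\sum_{j=1}^\ell q_{ij}p(j),\\
N(t,i,p,\lambda)&=B^{\top}p(i)+D^{\top}p(i)C+D^{\top}\lambda(i)+S,\\
\widehat R(t,i,p)&=R+D^{\top}p(i)D.
\end{align*}
When $\widehat R>0$, put also
\[
\widehat\theta(t,i,p,\lambda)=-\widehat R^{-1}N,\qquad H(t,i,p,\lambda)=N^{\top}\widehat R^{-1}N\ge0.
\]
The extended stochastic Riccati equation (ESRE, for short) for $P(t)=(P(t,i))_{i\in\mathcal M}$ and $\Lambda(t)=(\Lambda(t,i))_{i\in\mathcal M}$ is
\begin{equation}\label{ESRE}
\left\{\begin{aligned}
&dP(t,i)=-(\Pi-H)(t,i,P(t),\Lambda(t))\,dt+\Lambda(t,i)\,dW(t),\\
&\widehat R(t,i,P(t))>0,\qquad P(T,i)=G(i),\qquad t\in[0,T],\ i\in\mathcal M.
\end{aligned}\right.
\end{equation}

\begin{definition}
A solution of ESRE \eqref{ESRE} is a pair $(P,\Lambda)\in L^2_{\mathcal F^W}(\Omega;C(0,T;\mathbb V))\times L^2_{\mathcal F^W}(0,T;\mathbb V)$ for which \eqref{ESRE} holds.
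\end{definition}

The second assumption is the usual definiteness condition.

\medskip\noindent
$(\mathscr A2)$ There is $\delta>0$ such that $R\ge\delta I_m$, $Q-S^{\top}R^{-1}S\ge0$ and $G\ge0$ at all times and in all regimes.

\medskip\noindent
It gives $\widehat R\ge\delta I_m$ whenever $p\ge0$. It also gives, for vectors or matrices $X$ and $u$,
\begin{equation}\label{cpos}
c(t,X,u)=X^{\top}(Q-S^{\top}R^{-1}S)X+v^{\top}Rv\ge\delta\,v^{\top}v\ge0,\qquad v=u+R^{-1}SX.
\end{equation}

\subsection{Main results}
\begin{theorem}\label{th-a}
Under $(\mathscr A1)$ and $(\mathscr A2)$, ESRE \eqref{ESRE} has a solution $(P,\Lambda)$ with $P\ge0$ and
\[
(P,\Lambda)\in L^\infty_{\mathcal F^W}(0,T;\mathbb V)\times L^{2,\mathrm{BMO}}_{\mathcal F^W}(0,T;\mathbb V).
\]
\end{theorem}

Such a solution determines the optimal control.

\begin{theorem}\label{th-b}
Assume $(\mathscr A1)$ and $(\mathscr A2)$, and let $(P,\Lambda)$ be a solution of ESRE \eqref{ESRE} with $P$ bounded and nonnegative. Then Problem (SLQ) has a unique optimal control, given by the feedback
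\[
u^*(t,i,X)=\widehat\theta(t,i,P(t),\Lambda(t))X,
\]
and $V(x,i_0)=\langle P(0,i_0)x,x\rangle$.
\end{theorem}

\begin{corollary}\label{cor}
Under $(\mathscr A1)$ and $(\mathscr A2)$, ESRE \eqref{ESRE} has exactly one solution with $P$ bounded and nonnegative.
\end{corollary}

\begin{remark}
Theorems \ref{th-a} and \ref{th-b} contain the two main theorems of \cite{CL}. Those assume in addition that $e^{-q_{ii}t}|D(t,i)R(t,i)^{-1}D(t,i)^{\top}|$ is uniformly small.
\end{remark}

\section{Solvability of the ESRE with regime switching}
Assumptions $(\mathscr A1)$ and $(\mathscr A2)$ are in force from now on. The letter $K$ denotes a constant that depends only on the data, while $K_k$ may also depend on $k$. Both may change from line to line, and $\sup_t$ is taken over $[0,T]$. Besides It\^o calculus, we use three standard facts.

\begin{itemize}
\item[(F1)] Consider a BSDE in a Euclidean space and in the Brownian filtration, with bounded terminal value. If its generator is progressively measurable, uniformly Lipschitz in the two unknowns and bounded at the origin, then it has a unique solution in $L^2_{\mathcal F^W}(\Omega;C)\times L^2_{\mathcal F^W}$ \cite{PP}.
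\item[(F2)] The equation $dX=(\mathcal AX+b)dt+(\mathcal CX+\sigma)dW$, with deterministic initial value and progressively measurable coefficients that are a.s.\ square integrable in time, has a unique continuous adapted solution \cite[Chapter V]{Protter}. Suppose that $\mathcal A$ and $\mathcal C$ are bounded. Then $\sup_t|X(t)|$ is square integrable if $b,\sigma\in L^2_{\mathcal F}$, and has all moments if $b=\sigma=0$ \cite[Chapter 1]{YZ}.
\item[(F3)] A nonnegative right-continuous local supermartingale $Y$ with integrable initial value is a supermartingale, and $\PP(\sup_tY(t)>\eta)\le\E Y(0)/\eta$ for $\eta>0$.
\end{itemize}

ESRE \eqref{ESRE} involves the chain only through its generator. Enlarging the probability space if necessary, we may therefore take $\alpha_0$ uniformly distributed in this section. The event $\{\alpha_t=i\text{ for all }t\le T\}$ is then independent of $W$ and has probability at least $\kappa:=\min_je^{q_{jj}T}/\ell$. Hence every continuous $\{\mathcal F^W_t\}$-adapted process $\phi$ with values in $\mathbb V$ satisfies
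\begin{equation}\label{freeze}
\kappa\,\PP\Big(\sup_t|\phi(t,i)|>\eta\Big)\le\PP\Big(\sup_t|\phi(t,\alpha_t)|>\eta\Big),\qquad i\in\mathcal M,\ \eta\ge0.
\end{equation}

\subsection{Auxiliary backward stochastic differential equations}
We start with It\^o's formula along the state equation.

\begin{lemma}\label{le-ito}
Let $P,\Lambda,h$ be $\mathbb V$-valued and $\{\mathcal F^W_t\}$-progressively measurable, with $dP=-h\,dt+\Lambda\,dW$. Let the vectors or matrices $X,u$ satisfy \eqref{state}, and suppose that $\int_0^T(|h|+|\Lambda|^2+|u|^2)dt<\infty$ a.s. Then, up to the differential of a local martingale,
\begin{equation}\label{ito}
d\big(X^{\top}P(t,\alpha_t)X\big)+c(t,X,u)dt=\big[X^{\top}(\Pi-h)X+u^{\top}NX+X^{\top}N^{\top}u+u^{\top}\widehat Ru\big]dt,
\end{equation}
where the right side is evaluated in the regime $\alpha_t$ and at $(P(t),\Lambda(t))$.
\end{lemma}
\begin{proof}
In the filtration $\{\mathcal F_t\}$, $W$ is a Brownian motion and $\mathbf 1_{\{\alpha_t=j\}}-\int_0^tq_{\alpha_sj}ds$ is a martingale of finite variation. Apply the product rule to $\sum_j\mathbf 1_{\{\alpha_t=j\}}X^{\top}P(t,j)X$. With $b=AX+Bu$ and $\sigma=CX+Du$, the drift is
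\[
X^{\top}\Big(\sum_jq_{\alpha_tj}P(t,j)-h\Big)X+b^{\top}PX+X^{\top}Pb+\sigma^{\top}P\sigma+\sigma^{\top}\Lambda X+X^{\top}\Lambda\sigma,
\]
where $h,P,\Lambda$ are taken at $(t,\alpha_t)$. Adding $c(t,X,u)$ gives \eqref{ito}.
\end{proof}

For a gain $\theta\in\mathbb R^{m\times n}$ define
\[
F(t,i,p,\lambda,\theta)=\Pi+\theta^{\top}N+N^{\top}\theta+\theta^{\top}\widehat R\theta.
\]
When $u=\theta X$, the right side of \eqref{ito} is $X^{\top}(F-h)X\,dt$. When $p\ge0$,
\begin{equation}\label{square}
F=\Pi-H+(\theta-\widehat\theta)^{\top}\widehat R(\theta-\widehat\theta),
\end{equation}
so $\widehat\theta$ minimizes $F$ in the matrix order.

We now truncate this minimizer. Let $p^+$ be the nearest point to $p$ in the closed convex cone $\{p\ge0\}\subset\mathbb V$. The map $p\mapsto p^+$ is $1$-Lipschitz and acts componentwise. For $k\ge1$ put
\[
\varphi_k(p,\lambda)=\min\{1,(k+1-|p|-|\lambda|)^+\},\qquad
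\Theta_k(t,i,p,\lambda)=\varphi_k(p,\lambda)\,\widehat\theta(t,i,p^+,\lambda).
\]
As functions of $(p,\lambda)$, both $\Theta_k$ and $F(t,i,p,\lambda,\Theta_k)-\Pi$ are Lipschitz on bounded sets, uniformly in $(t,\omega)$, and vanish outside a fixed ball. Since $\Pi$ is affine with bounded coefficients, (F1) gives a solution $(P_k,\Lambda_k)$ of
\begin{equation}\label{trunc}
\left\{\begin{aligned}
&dP_k(t,i)=-h_k(t,i)\,dt+\Lambda_k(t,i)\,dW(t),\qquad P_k(T,i)=G(i),\qquad i\in\mathcal M,\\
&h_k(t,i)=F\big(t,i,P_k(t),\Lambda_k(t),\theta_k(t,i)\big),\qquad \theta_k(t,i)=\Theta_k\big(t,i,P_k(t),\Lambda_k(t)\big).
\end{aligned}\right.
\end{equation}
Here $|\theta_k|\le K_k$ and $h_k\in L^2_{\mathcal F^W}(0,T;\mathbb V)$.

Let $\mathcal A_k=(A+B\theta_k)(t,\alpha_t)$ and $\mathcal C_k=(C+D\theta_k)(t,\alpha_t)$, and define $n\times n$ matrices by
\begin{equation}\label{flow}
\begin{aligned}
d\X_k&=\mathcal A_k\X_k\,dt+\mathcal C_k\X_k\,dW,&\X_k(0)&=I_n,\\
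d\mathbf U_k&=\mathbf U_k(\mathcal C_k^2-\mathcal A_k)\,dt-\mathbf U_k\mathcal C_k\,dW,\quad&\mathbf U_k(0)&=I_n.
\end{aligned}
\end{equation}
The product rule gives $d(\mathbf U_k\X_k)=0$, so $\mathbf U_k=\X_k^{-1}$. By (F2), $\E\sup_t|\X_k(t)|^4\le K_k$.

\begin{lemma}\label{le-rep}
For all $k,r\ge1$ and $t\in[0,T]$, we have $P_k\ge0$ and
\begin{equation}\label{diff}
\X_k(t)^{\top}(P_k-P_r)(t,\alpha_t)\X_k(t)=\E_t\int_t^T\X_k^{\top}g_{k,r}\X_k\,ds,
\end{equation}
where $g_{k,r}(s)=F\big(s,\alpha_s,P_r(s),\Lambda_r(s),\theta_k(s,\alpha_s)\big)-h_r(s,\alpha_s)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{le-ito} to $P_r$, with $X=\X_k$ and $u=\theta_k(t,\alpha_t)\X_k$. The local martingale is a martingale, because \eqref{ito} bounds it by the integrable variable
\[
K_k\sup_t|\X_k(t)|^2\Big(1+\sup_t|P_r(t)|+\int_0^T(|\Lambda_r|+|h_r|)ds\Big).
\]
Therefore
\begin{multline*}
\X_k(t)^{\top}P_r(t,\alpha_t)\X_k(t)+\E_t\int_t^T\X_k^{\top}g_{k,r}\X_k\,ds\\
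=\E_t\Big[\X_k(T)^{\top}G(\alpha_T)\X_k(T)+\int_t^Tc(s,\X_k,u)ds\Big].
\end{multline*}
The right side does not depend on $r$, and $g_{k,k}=0$. This proves \eqref{diff}.

The right side is also nonnegative by \eqref{cpos}. Taking $r=k$ and using the invertibility of $\X_k$, we get $P_k(t,\alpha_t)\ge0$. By right-continuity this holds for all $t$ simultaneously. Now \eqref{freeze}, with $\phi=P_k-P_k^+$ and $\eta=0$, gives $P_k\ge0$.
\end{proof}

Since $P_k\ge0$, we have $\theta_k=\varphi_k\widehat\theta$ and
\begin{equation}\label{hk}
h_k=\Pi-\varphi_k(2-\varphi_k)H\le\Pi,
\end{equation}
with all functions evaluated at $(P_k,\Lambda_k)$. This sign yields estimates that are uniform in $k$.

\begin{lemma}\label{le-est}
Put $w_k=1+|\Lambda_k|^2$. For every $k\ge1$, every $\{\mathcal F^W_t\}$-stopping time $\tau\le T$ and every $\beta>1$,
\begin{gather}
|P_k(\tau)|^2+\E\Big[\int_\tau^T|\Lambda_k|^2ds\Bigm|\mathcal F^W_\tau\Big]\le K,\label{est1}\\
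|h_k|+|\theta_k|^2\le Kw_k,\qquad \E\Big[\Big(\int_0^Tw_k\,ds\Big)^2\Big]\le K,\label{est2}\\
\PP\Big(\sup_t|\X_k(t)^{-1}|^2>\beta\Big)\le\frac K{\log\beta}.\label{est3}
\end{gather}
\end{lemma}
\begin{proof}
Two nonnegative matrices have a nonnegative inner product. So \eqref{hk} and Young's inequality give a constant $\rho>0$, independent of $k$, such that
\[
2\langle P_k,h_k\rangle\le2\sum_i\langle P_k(t,i),\Pi(t,i,P_k,\Lambda_k)\rangle\le\rho(1+|P_k|^2)+\tfrac12|\Lambda_k|^2.
\]
The drift of $e^{\rho t}(1+|P_k|^2)$ is thus at least $\frac12|\Lambda_k|^2$. Its stochastic integral is a martingale, since $\sup_t|P_k|\,(\int_0^T|\Lambda_k|^2ds)^{1/2}$ is integrable. Its terminal value is bounded, and \eqref{est1} follows by integrating over $[\tau,T]$ and conditioning.

In particular $\sup_t|P_k(t)|\le K$. Together with \eqref{hk} and $\widehat R\ge\delta I_m$, this gives the first bound in \eqref{est2}. The second follows from \eqref{est1} and
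\[
\E\Big[\Big(\int_0^Tw_k\,ds\Big)^2\Big]=2\,\E\int_0^Tw_k(t)\,\E\Big[\int_t^Tw_k\,ds\Bigm|\mathcal F^W_t\Big]dt.
\]

Finally, let $a(t)=\int_0^t(2|\mathcal A_k|+3|\mathcal C_k|^2)ds$, so that $\E a(T)\le K$ by \eqref{est2}. By \eqref{flow}, the drift of $|\mathbf U_k|^2$ is
\[
2\langle\mathbf U_k,\mathbf U_k(\mathcal C_k^2-\mathcal A_k)\rangle+|\mathbf U_k\mathcal C_k|^2\le(2|\mathcal A_k|+3|\mathcal C_k|^2)|\mathbf U_k|^2.
\]
Hence $e^{-a}|\mathbf U_k|^2$ is a nonnegative local supermartingale starting at $n$. By (F3) and Markov's inequality, the probability in \eqref{est3} is at most
\[
\PP\Big(\sup_te^{-a(t)}|\mathbf U_k(t)|^2>\sqrt\beta\Big)+\PP\Big(a(T)>\tfrac12\log\beta\Big)\le\frac n{\sqrt\beta}+\frac{2\,\E a(T)}{\log\beta}\le\frac K{\log\beta}.\qedhere
\]
\end{proof}

\subsection{Existence of solution for the ESRE}
\begin{proof}[Proof of Theorem \ref{th-a}]
The values $P_k(0)\in\mathbb V$ are deterministic, and they are bounded by \eqref{est1}. Choose a subsequence along which they converge. The indices $k$ and $r$ below run through this subsequence.

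\medskip\noindent
\textbf{Step 1. (Comparison of two truncations)} We claim that
\begin{equation}\label{gap}
g_{k,r}+\varepsilon_{k,r}I_n\ge0,\qquad\text{where }\varepsilon_{k,r}(t)=K_k\,w_r(t)/r.
\end{equation}
On the set $\{|P_r|+|\Lambda_r|\le r\}$, the gain $\theta_r$ is the minimizer $\widehat\theta$ at $(P_r,\Lambda_r)$, so $g_{k,r}\ge0$ by \eqref{square}. Off this set we have $r\le K\sqrt{w_r}$, so $N=N(t,\alpha_t,P_r,\Lambda_r)$ satisfies $|N|\le K\sqrt{w_r}\le Kw_r/r$. There $h_r\le\Pi$ and $\widehat R\ge0$ give
\[
g_{k,r}\ge\theta_k^{\top}N+N^{\top}\theta_k\ge-2|\theta_k||N|\,I_n,
\]
which proves \eqref{gap}.

The norm of a nonnegative matrix is at most its trace. Applying this to $\X_k^{\top}(g_{k,r}+\varepsilon_{k,r}I_n)\X_k$ and to $\varepsilon_{k,r}\X_k^{\top}\X_k$, we get
\[
|\X_k^{\top}g_{k,r}\X_k|\le\tr(\X_k^{\top}g_{k,r}\X_k)+2\varepsilon_{k,r}|\X_k|^2.
\]
Put $\xi_{k,r}=\int_0^T|\X_k^{\top}g_{k,r}\X_k|ds$. By \eqref{diff} at $t=0$, the Cauchy--Schwarz inequality and \eqref{est2},
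\begin{equation}\label{xi}
\E\xi_{k,r}\le\E\tr(P_k-P_r)(0,\alpha_0)+\frac{K_k}r\E\Big[\sup_t|\X_k|^2\int_0^Tw_r\,ds\Big]\le K|P_k(0)-P_r(0)|+\frac{K_k}r.
\end{equation}

\medskip\noindent
\textbf{Step 2. (Uniform convergence of $P_k$)} By \eqref{diff} and right-continuity, almost surely
\[
|(P_k-P_r)(t,\alpha_t)|\le|\X_k(t)^{-1}|^2\;\E_t\xi_{k,r}\qquad\text{for all }t\in[0,T].
\]
Apply \eqref{est3} to the first factor, and (F3) and \eqref{xi} to the second. With \eqref{freeze}, we obtain for $i\in\mathcal M$, $\eta>0$ and $\beta>1$
\[
\kappa\,\PP\Big(\sup_t|P_k(t,i)-P_r(t,i)|>\eta\Big)\le\frac K{\log\beta}+\frac\beta\eta\Big(K|P_k(0)-P_r(0)|+\frac{K_k}r\Big).
\]
The right side tends to zero if we let first $r\to\infty$, then $k\to\infty$, and then $\beta\to\infty$. The $P_k$ are uniformly bounded and $\eta$ is arbitrary, so
\[
\lim_{k\to\infty}\limsup_{r\to\infty}\E\sup_t|P_k(t)-P_r(t)|^2=0.
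\]
Comparing $P_r$ and $P_{r'}$ with one fixed $P_k$ shows that the subsequence is Cauchy in $L^2_{\mathcal F^W}(\Omega;C(0,T;\mathbb V))$. Its limit $P$ is continuous, bounded and nonnegative.

\medskip\noindent
\textbf{Step 3. (Convergence of $\Lambda_k$ and passage to the limit)} It\^o's formula for $|P_k-P_r|^2$ and \eqref{est2} give
\[
\E\int_0^T|\Lambda_k-\Lambda_r|^2ds\le2\,\E\Big[\sup_t|P_k-P_r|\int_0^T(|h_k|+|h_r|)ds\Big]\le K\Big(\E\sup_t|P_k-P_r|^2\Big)^{1/2}.
\]
So $\Lambda_k$ converges to some $\Lambda$ in $L^2_{\mathcal F^W}(0,T;\mathbb V)$. For each $\tau$, the conditional expectations in \eqref{est1} then converge in $L^1$, whence $\Lambda\in L^{2,\mathrm{BMO}}_{\mathcal F^W}(0,T;\mathbb V)$.

With respect to $dt\otimes\PP$, we have $(P_k,\Lambda_k)\to(P,\Lambda)$ and $\varphi_k(P_k,\Lambda_k)\to1$ in measure. By \eqref{hk}, $h_k\to(\Pi-H)(P,\Lambda)$ in measure. This convergence also holds in $L^1$, because $|h_k|\le Kw_k$ and $w_k$ converges in $L^1$. We may therefore pass to the limit in
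\[
P_k(t)=G+\int_t^Th_k\,ds-\int_t^T\Lambda_k\,dW.
\]
Since $P\ge0$ implies $\widehat R\ge\delta I_m$, the pair $(P,\Lambda)$ solves ESRE \eqref{ESRE}.
\end{proof}

\section{Optimal control of Problem (SLQ)}
We carry out the verification from an arbitrary initial time and for an arbitrary law of $\alpha_0$, so that it also gives uniqueness.

\begin{proof}[Proof of Theorem \ref{th-b}]
Fix $t\in[0,T]$ and $x\in\mathbb R^n$, and write $\theta^*(s)=\widehat\theta(s,\alpha_s,P(s),\Lambda(s))$. Let $(X,u)$ satisfy \eqref{state} on $[t,T]$, with $X(t)=x$ and $\int_t^T|u|^2ds<\infty$ a.s. Put
\[
Y(s)=\langle P(s,\alpha_s)X(s),X(s)\rangle+\int_t^sc(s',X,u)ds'\ge0.
\]
Lemma \ref{le-ito} on $[t,T]$, with $h=\Pi-H$, shows that
\begin{equation}\label{locmart}
Y(s)-\int_t^s\big\langle\widehat R(u-\theta^*X),u-\theta^*X\big\rangle ds'\quad\text{is a local martingale.}
\end{equation}

\noindent
\textbf{Step 1. (Admissibility of the feedback)} Since $|\theta^*|\le K(1+|\Lambda|)$, where $K$ now also depends on the bound for $P$, (F2) gives a unique solution $X^*$ of the closed-loop equation. Put $u^*=\theta^*X^*$ and $v=u^*+R^{-1}SX^*$. For this pair $Y$ is a nonnegative local martingale, so \eqref{cpos} and (F3) give
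\[
\delta\,\E\int_t^T|v|^2ds\le\E Y(T)\le\E\langle P(t,\alpha_t)x,x\rangle<\infty.
\]
In terms of $v$, the closed-loop equation reads
\[
dX^*=[(A-BR^{-1}S)X^*+Bv]ds+[(C-DR^{-1}S)X^*+Dv]dW.
\]
The matrices here are bounded, so $\E\sup_{t\le s\le T}|X^*(s)|^2<\infty$ by (F2). Hence $u^*=v-R^{-1}SX^*$ belongs to $\mathcal U[t,T]:=L^2_{\mathcal F}(t,T;\mathbb R^m)$.

\medskip\noindent
\textbf{Step 2. (Optimality of the feedback)} For any $u\in\mathcal U[t,T]$, the supremum of $Y$ is integrable by (F2). Stop \eqref{locmart} along a localizing sequence and condition on $\mathcal F_t$. Dominated convergence for $Y$ and monotone convergence for the integral yield
\begin{multline}\label{value}
\E_t\Big[\langle G(\alpha_T)X(T),X(T)\rangle+\int_t^Tc(s,X,u)ds\Big]\\
=\langle P(t,\alpha_t)x,x\rangle+\E_t\int_t^T\big\langle\widehat R(u-\theta^*X),u-\theta^*X\big\rangle ds.
\end{multline}
Since $\widehat R\ge\delta I_m$, the last term is nonnegative. It vanishes exactly when $u=\theta^*X$, that is, when $u=u^*$. Taking $t=0$ and $\alpha_0=i_0$ proves the theorem.
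\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Existence is Theorem \ref{th-a}. Let $(P,\Lambda)$ and $(P',\Lambda')$ be solutions with $P,P'$ bounded and nonnegative, and take $\alpha_0$ uniformly distributed. Both $\langle P(t,\alpha_t)x,x\rangle$ and $\langle P'(t,\alpha_t)x,x\rangle$ equal the essential infimum over $\mathcal U[t,T]$ of the left side of \eqref{value}. As $t$ and $x$ are arbitrary, right-continuity and \eqref{freeze} give $P=P'$. The martingale parts then coincide, so $\Lambda=\Lambda'$.
\end{proof}

\end{document}
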